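# Almost sure efficiency of minimum disparity estimators in controlled branching processes: exact tail conditions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Minimum disparity estimation of the offspring parameter of a controlled branching process is studied when the whole family tree is observed. Suppose that the square root of the offspring law is differentiable of order $\beta\in(1,2]$ in $l_2$ at the true parameter, and that the ordered offspring probabilities are $O(k^{-r-1})$, where $1/\beta+1/r=1$. It is proved that, whatever the control, minimum disparity and maximum likelihood estimators differ almost surely by $o(\Delta^{-1/2})$ as the number $\Delta$ of progenitors grows. The tail condition is exact. Every law violating it lies in an equally smooth family in which maximum likelihood is efficient, while the Hellinger and negative exponential estimators are not even $\Delta^{1/2}$-consistent. For twice differentiable families, and also for analytic ones, the threshold is $k^{-3}$. The exact condition for families with dominated second derivatives is obtained as well.

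## 1. Introduction

Branching processes describe populations whose members reproduce independently according to a common law. In a controlled branching process (CBP), a random mechanism decides how many progenitors each generation has. Immigration, emigration and the Bienaymé–Galton–Watson process all fit into this scheme.

Likelihood inference for CBPs is developed in González, Minuesa and del Puerto (2016). Its sensitivity to outliers motivates the minimum disparity method, which goes back to Beran (1977) and, for discrete data, to Simpson (1987) and Lindsay (1994). Sriram and Vidyashankar (2000) applied the Hellinger distance to Galton–Watson processes. González, Minuesa and del Puerto (2015), henceforth GMP, treated general disparities and CBPs. Their main result (Theorem 5; we follow the arXiv version) states that minimum disparity estimators (MDEs) of a scalar parameter are asymptotically normal and efficient. It concerns supercritical processes with geometric growth and finite variances. The Bayesian estimators of González, Minuesa, del Puerto and Vidyashankar (2021) inherit their efficiency from that result.

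The proof in GMP uses the summability condition
$$\sum_k p_k^{1/2}|u_k|<\infty, \tag{1.1}$$
where $p$ is the offspring law and $u$ the score. For independent and identically distributed (i.i.d.) data, this condition appears in Simpson (1987) and Lindsay (1994). Kuchibhotla and Basu (2017) extended the i.i.d. theory from roots of the estimating equation to the minimizer itself. The results for wider classes of divergences in Ghosh (2015) and Roy, Basu, Ghosh and Basu (2026, Corollary 2) still require (1.1) when specialized to disparities.

Our aim is to strengthen the theorem of GMP in two ways. First, we replace convergence in distribution by an almost sure (a.s.) expansion that holds for every control. It covers vector parameters, needs smoothness at one point only, and does not assume (1.1). Second, for each degree of smoothness we determine exactly which offspring laws guarantee efficiency. As far as we know, the expansion and these thresholds are also new for i.i.d. samples with infinite support.

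Several tools are borrowed. The condition on the disparity is an inequality of Lindsay (1994). Bounding a derivative through nonnegativity is the idea behind the inequality of Glaeser (1963). Poissonization is used as in Karlin (1967), and random sums are handled as in Dion (1974). Our counterexamples exploit empty cells, whose effect on MDEs in small samples is well known (see Ghosh and Basu (2017)).

Section 2 describes the model and Section 3 the estimators. Section 4 gives the expansion, and Section 5 shows that its tail condition cannot be weakened. Examples and concluding remarks occupy Sections 6 and 7. The proofs are collected in an appendix.

## 2. The probability model

Starting from a nonnegative integer $Z_0$, let
$$Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj},\qquad n=0,1,\ldots$$
The $X_{nj}$ are i.i.d. with law $p=\{p_k\}_{k\ge0}$. The *control* $\{\phi_n(k)\}$ is any family of nonnegative integer valued random variables independent of the $X_{nj}$. It need not be stationary, be independent across generations, or have moments.

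Put $\Delta_n=\sum_{l=0}^n\phi_l(Z_l)$. When $\Delta_{n-1}>0$, the family tree up to generation $n$ gives the relative frequencies
$$\hat p_{n,k}=\Delta_{n-1}^{-1}\sum_{l=0}^{n-1}\sum_{j=1}^{\phi_l(Z_l)}1_{\{X_{lj}=k\}},\qquad k\ge0.$$
We work on $\{\Delta_n\to\infty\}$, an event that contains $\{Z_n\to\infty\}$.

The offspring law belongs to a family $\{p(\theta):\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^d$, with $p=p(\theta_0)$ and $\theta_0$ an interior point. Write $s_k(\theta)=p_k(\theta)^{1/2}$ and $s=s(\theta_0)$. Our basic assumption is identifiability together with Le Cam's differentiability in quadratic mean.

**(B1)**

(a) For every $\epsilon>0$, $\inf_{|\theta-\theta_0|\ge\epsilon}\|s(\theta)-s\|_2>0$.

(b) There are $s_k'\in\mathbb R^d$, with $\sum_k|s_k'|^2<\infty$, such that
$$e_k(h)=s_k(\theta_0+h)-s_k-h^\top s_k'$$
satisfies $\|e(h)\|_2=o(|h|)$ as $h\to0$. The matrix $I=4\sum_ks_k's_k'^\top$ is nonsingular.

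If $p_k=0$, then $s_k(\cdot)$ has a minimum at $\theta_0$, so $s_k'=0$. The score is $u_k=2s_k'/s_k$ if $p_k>0$, and $u_k=0$ otherwise. As usual, $\sum_kp_ku_k=0$ and $\sum_kp_ku_ku_k^\top=I$.

## 3. Minimum disparity estimation

Let $G$ be convex and continuous on $[-1,\infty)$, and continuously differentiable on $(-1,\infty)$, with $G(0)=0$. The *disparity* between a law $q$ and $p(\theta)$ is
$$\rho(q,\theta)=\sum_kp_k(\theta)\,G\Big(\frac{q_k}{p_k(\theta)}-1\Big).$$
A term with $p_k(\theta)=0$ is read as $q_kG'(\infty)$, with $0\cdot\infty=0$. We call $\rho$ *bounded* if $G'(\infty)<\infty$. The *residual adjustment function* is $A(\delta)=(1+\delta)G'(\delta)-G(\delta)$, with $A(-1)=-G(-1)$. We impose only Lindsay's inequality.

**(B2)** There is a constant $C$ such that $|A(\delta)-\delta|\le C(\sqrt{1+\delta}-1)^2$ for all $\delta\ge-1$.

**Remark 1.** If $G$ is three times differentiable and standardized by $G'(0)=0$ and $G''(0)=1$, then (B2) just says that $A(\delta)=O(\delta)$ at infinity. It holds for the negative exponential disparity, $G(\delta)=e^{-\delta}-1+\delta$. It also holds for the power divergences with $A(\delta)=\{(1+\delta)^a-1\}/a$, $0<a\le1$, which include the Hellinger distance ($a=1/2$) and the likelihood disparity ($a=1$). Of these examples, only the likelihood disparity is unbounded.

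An *MDE* is any sequence of $\Theta$-valued random variables $\tilde\theta_n^\rho$ such that
$$\rho(\hat p_n,\tilde\theta_n^\rho)\le\inf_{\theta\in\Theta}\rho(\hat p_n,\theta)+o(\Delta_{n-1}^{-1})\quad\text{a.s. on }\{\Delta_n\to\infty\}. \tag{3.1}$$
Thus the minimum need not be attained or unique. The likelihood disparity gives the maximum likelihood estimator (MLE).

## 4. Asymptotic efficiency

We grade the smoothness of the family by an index $\beta\in[1,2]$.

**(H$_\beta$)**

- For $1<\beta<2$: $\|e(h)\|_2=o(|h|^\beta)$.
- For $\beta=2$: there are matrices $s_k''$, with $\sum_k|s_k''|^2<\infty$, such that $\sum_k\{e_k(h)-h^\top s_k''h/2\}^2=o(|h|^4)$.
- For $\beta=1$: there is a summable sequence $\{c_k\}$ such that $|p_k(\theta_0+h)-p_k-2s_kh^\top s_k'|\le c_k|h|^2$ for all $k$ and all $h$ in a neighbourhood of $0$.

The case $\beta=1$ is a domination condition, which asks for no rate in (B1)(b).

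The tail of the offspring law is measured by the mass of its small atoms, $\nu(x)=\sum_{k:\,p_k\le x}p_k$.

**(T$_\beta$)** $\ \nu(x)=O(x^\gamma)$ as $x\downarrow0$, where $\gamma=\beta/(2\beta-1)$.

**Remark 2.** Let $\beta>1$ and $r=\beta/(\beta-1)$, so that $\gamma=r/(r+1)<1$. Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the ordered probabilities. Then
$$(\mathrm T_\beta)\iff p_{(k)}=O(k^{-r-1}).$$
Indeed, (T$_\beta$) gives
$$\mu(x):=\sum_k\min(p_k,x)=x\int_x^\infty\nu(y)y^{-2}\,dy=O(x^\gamma), \tag{4.1}$$
and $kp_{(k)}\le\mu(p_{(k)})$. Conversely, use $\nu(x)\le Jx+\sum_{k>J}p_{(k)}$ with $J=\lceil x^{-1/(r+1)}\rceil$. The last sum is at most $P[X_{01}\ge J]$, so a finite moment of order $r$ implies (T$_\beta$). In particular, finite variance implies (T$_2$). Condition (T$_1$) holds, for instance, if $\limsup_k p_{k+1}/p_k<1$.

Our main result compares the MDE with the normalized score $U_n=\Delta_{n-1}^{1/2}\sum_k\hat p_{n,k}u_k$.

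**Theorem 1.** *Assume (B1) and (B2). For every control and every MDE, the following hold a.s. on $\{\Delta_n\to\infty\}$.*

*(i) If (H$_\beta$) and (T$_\beta$) hold for some $\beta\in(1,2]$, then*
$$\Delta_{n-1}^{1/2}(\tilde\theta_n^\rho-\theta_0)=I^{-1}U_n+o(1). \tag{4.2}$$

*(ii) If $\rho$ is bounded, (H$_1$) holds and*
$$\sum_k|u_k|\min(p_k,x)=o(x^{1/2})\quad\text{as }x\downarrow0, \tag{4.3}$$
*then (4.2) holds with remainder $o(1+|U_n|)$. Each of (T$_1$) and (1.1) implies (4.3).*

A hypothesis on the control is needed only to identify the limit law of $U_n$.

**(B3)** There are an event $\mathcal S$ of positive probability and positive constants $a_n\to\infty$, with $\sup_na_{n+1}/a_n<\infty$, such that under $Q=P[\,\cdot\mid\mathcal S]$ the ratio $\Delta_{n-1}/a_n$ converges in probability to a positive finite random variable.

**Corollary 1.** *Under the conditions of Theorem 1(i), any two MDEs, for the same or different disparities, differ by $o(\Delta_{n-1}^{-1/2})$ a.s. on $\{\Delta_n\to\infty\}$. This includes the MLE. Under the conditions of either part, a.s. on that event,*
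$$|\tilde\theta_n^\rho-\theta_0|=O\big((\log\log\Delta_{n-1}/\Delta_{n-1})^{1/2}\big).$$
*If (B3) also holds, then under $Q$*
$$\Delta_{n-1}^{1/2}(\tilde\theta_n^\rho-\theta_0)\xrightarrow{d}N(0,I^{-1}). \tag{4.4}$$

Both results are proved in the Appendix.

**Remark 3.** Theorem 5 of GMP is a special case, with the implicit conventions there that $\theta_0$ is interior, $I>0$, and the scores are defined.

(a) Their growth assumption gives (B3) with $\mathcal S=\{Z_n\to\infty\}$ and geometric $a_n$, by Proposition 3.5(iv) of González et al. (2016). Their continuity, compactness and uniqueness assumptions keep $\rho(p,\theta)$ away from zero outside each neighbourhood of $\theta_0$. This gives (B1)(a), by (A.1) below.

(b) Their part (i) concerns a subclass of the bounded disparities satisfying (B2). Among other things, it assumes (1.1) and summable local bounds for $p_k'(\theta)^2/p_k(\theta)$ and $|p_k''(\theta)|$. These bounds yield (B1)(b) and (H$_1$), so Theorem 1(ii) applies.

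(c) Their part (ii) concerns the Hellinger distance, with $s(\cdot)$ twice differentiable in $l_2$ and finite offspring variance. Hence (H$_2$) and (T$_2$) hold, and Theorem 1(i) applies. That part does not list (1.1), but its proof refers back to an estimate which uses it. Our proof does not need it.

## 5. Necessity of the tail condition

We now show that (T$_\beta$) cannot be relaxed to admit even one more offspring law.

**Theorem 2.** *Let $\beta\in[1,2]$, and let $p$ be any law that violates (T$_\beta$). There is a family, indexed by a compact interval and with $p(0)=p$, that has the following properties at $\theta_0=0$.*

*(i) It satisfies (B1) and (H$_\beta$). Its support is constant, each $p_k(\cdot)$ is twice continuously differentiable, and $|p_k'(\theta)|+|p_k''(\theta)|+p_k'(\theta)^2/p_k(\theta)$ has a summable bound independent of $\theta$. If $\beta=2$, the map $\theta\mapsto s(\theta)\in l_2$ is real analytic.*

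*(ii) For every control satisfying (B3), the maximizer of the likelihood satisfies (4.4).*

*(iii) For every such control, every bounded disparity satisfying (B2), every MDE and every $M>0$,*
$$\limsup_{n\to\infty}Q\big[\Delta_{n-1}^{1/2}|\tilde\theta_n^\rho-\theta_0|>M\big]=1.$$

The construction is in the Appendix. Together with Corollary 1, it gives the following criterion.

**Corollary 2.** *Fix $\beta\in[1,2]$, a bounded disparity satisfying (B2), and a CBP with offspring law $p$ satisfying (B3). Then (4.4) holds in every family through $p$ that satisfies (B1) and (H$_\beta$) if and only if $p$ satisfies (T$_\beta$).*

By Remark 2 and Theorem 2(i), the criterion reads as follows.

| Families through $p$ | Exact condition on $p$ |
|---|---|
| twice differentiable in $l_2$, or analytic | $p_{(k)}=O(k^{-3})$ |
| differentiable of order $\beta\in(1,2)$ in $l_2$ | $p_{(k)}=O(k^{-(2\beta-1)/(\beta-1)})$ |
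| dominated derivatives, as in Remark 3(b) | $\nu(x)=O(x)$ |

In particular, for $\beta\in(1,2]$, a finite offspring moment of order $a$ guarantees efficiency exactly when $1/a+1/\beta\le1$. For the negative statement, take $\phi_n\equiv1$ and $p_k\propto(k+1)^{-b}$ with $a+1<b<r+1$.

## 6. Examples

**Example 1 (no supercritical growth).** Take Poisson offspring with mean $\theta_0\in(0,1]$, $\Theta=(0,\infty)$, and $\phi_n(k)=k+1$. This is a critical or subcritical process with immigration, and $\Delta_n>n$. Here (B1), (H$_2$) and (T$_2$) hold, and $I^{-1}u_k=k-\theta_0$. Hence, for all the disparities of Remark 1,
$$\tilde\theta_n^\rho=\frac{Z_1+\cdots+Z_n}{\Delta_{n-1}}+o(\Delta_{n-1}^{-1/2})\quad\text{a.s.}$$
Any limit law of this ratio at scale $\Delta_{n-1}^{-1/2}$, normal or not, is therefore shared by the MDEs.

**Example 2 (failure of (1.1)).** Let $\{v_k\}$ have mean $0$ and variance $1$ under $p$, and take at least three values on its support. Put
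$$p_k(\theta)=p_k\,\frac{1+\theta v_k+\theta^2v_k^2}{1+\theta^2},\qquad|\theta|\le1,\quad\theta_0=0.$$
The family is continuous, equals $p$ only at $0$, and has score $u_k=v_k$. Dominated convergence gives (B1) and (H$_1$), and also (H$_2$) if $\sum_kp_kv_k^4<\infty$. Condition (1.1) fails in both of the following cases.

(a) The law $p$ is Poisson, and $v_k$ is the standardization of $1/\{(k+1)s_k\}$. Theorem 1(ii) applies through (T$_1$).

(b) The law is $p_k\propto(k+2)^{-3}$, and $v_k$ is the standardization of $\{(k+2)/\log(k+2)\}^{1/2}$. Theorem 1(i) applies with $\beta=2$, although the offspring variance is infinite.

## 7. Concluding remarks

The first-order agreement of MDEs with maximum likelihood holds along almost every path, and so does not depend on the control. What it requires is a balance between the smoothness of the family and the mass of the rare offspring numbers, and Corollary 2 identifies that balance.

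The criterion concerns all families of a given smoothness through $p$. A particular family can behave well without it, as Theorem 1(ii) shows. Also, we assert normality only under (B3). For other controls, Theorem 1 reduces the question to the limit law of the score.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line.

List the variables $X_{nj}$, $j\le\phi_n(Z_n)$, generation by generation. If the list is finite, continue it with independent variables of law $p$. Call the result $\xi_1,\xi_2,\ldots$ Given the control and the entries already read, the next entry is a specified variable that has not yet been read. Hence the $\xi_i$ are i.i.d. with law $p$.

Let $q=q^{(N)}$ be the empirical law of $\xi_1,\ldots,\xi_N$, so that $\hat p_n=q^{(\Delta_{n-1})}$. Sums over $k$ are restricted to $p_k>0$ unless otherwise indicated. Define $\psi(x)=\min(|x|,x^2)$ and
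$$\delta_k=\frac{q_k}{p_k}-1,\quad\bar u=\sum_kq_ku_k,\quad V_N=\sum_kp_k|u_k|\psi(\delta_k),\quad\chi_N^2=\sum_kp_k\delta_k^2.$$

On $[-1,\infty)$, $\psi(\delta)$ lies between two constant multiples of $(\sqrt{1+\delta}-1)^2$. Moreover,
$$G(\delta)=(1+\delta)\int_0^\delta A(y)(1+y)^{-2}\,dy.$$
So (B2) gives $G(\delta)\sim\delta^2/2$ at $0$ and $G(\delta)=O(\delta\log\delta)$ at infinity. By convexity, $c\psi(\delta)\le G(\delta)\le C\delta^2$, and $G\le C\psi$ if $\rho$ is bounded. Thus, for any law $q$,
$$c\|q^{1/2}-s(\theta)\|_2^2\le\rho(q,\theta),\qquad\rho(q,\theta)\le C\|q^{1/2}-s(\theta)\|_2^2\ \text{ if $\rho$ is bounded}. \tag{A.1}$$

### Proof of Theorem 1

We need four lemmas. The first two are deterministic. For $\delta\ge-1$ and $t>-1$, put
$$R(\delta,t)=(1+t)^2G\Big(\frac{1+\delta}{(1+t)^2}-1\Big)-G(\delta)+2t\delta-2t^2, \tag{A.2}$$
and define $R(\delta,-1)$ as the limit, possibly $+\infty$.

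**Lemma 1.** *Assume (B2), and let $\delta,t,t^*\ge-1$.*

*(a) If $t^*\ge-1/2$ or $\delta=-1$, then*
$$R(\delta,t)-R(\delta,t^*)\ge-C\{|t-t^*|\psi(\delta)+|t|\psi(t)+|t^*|\psi(t^*)\}.$$

*(b) If $\rho$ is bounded, then $|R(\delta,t)|\le C|t|\{\psi(\delta)+\psi(t)\}$.*

*Proof.* With $y=(1+\delta)/(1+t)^2-1$,
$$\partial_tR=-2(1+t)A(y)+2\delta-4t=-2(1+t)\{A(y)-y\}+\frac{2t(\delta-t)}{1+t}.$$

Let $t\ge-1/2$. By (B2),
$$(1+t)|A(y)-y|\le C\,\frac{(\sqrt{1+\delta}-1-t)^2}{1+t}\le C\,\frac{\psi(\delta)+t^2}{1+t}.$$
Also $|t|/(1+t)\le2\min(1,|t|)$ and $|\delta|\min(1,|t|)\le\psi(\delta)+\psi(t)$. Therefore
$$|\partial_tR|\le C\{\psi(\delta)+\psi(t)\}. \tag{A.3}$$

Now let $t<-1/2$, so that $\psi(\delta)+\psi(t)\ge c(2+\delta)$. Convexity gives $A\ge-G(-1)$. The first expression for $\partial_tR$ then shows that $\partial_tR\le C\{\psi(\delta)+\psi(t)\}$. If $\delta=-1$, then $y=-1$ and (A.3) holds in full.

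To obtain (a), integrate between $t$ and $t^*$. Use the upper bound on $\partial_tR$ if $t<t^*$, and the lower bound if $t>t^*$.

Since $R(\delta,0)=0$, part (a) and (A.3) give (b), except for the upper bound when $t<-1/2$. In that case, boundedness gives $G(y)\le C(2+y)$, so $R\le C(2+\delta)$, which suffices. ∎

Define $\mathcal E(h)$ by
$$\rho(q,\theta_0+h)-\rho(q,\theta_0)=-h^\top\bar u+\tfrac12h^\top Ih+\mathcal E(h). \tag{A.4}$$
Put $t_k(h)=s_k(\theta_0+h)/s_k-1=h^\top u_k/2+e_k(h)/s_k$ and
$$D_N(h)=\sum_ks_k|e_k(h)\delta_k|+|h|\|e(h)\|_2+\|e(h)\|_2^2+\sum_kp_k|h||u_k|\psi(|h||u_k|).$$
Call $h^*$ *admissible* if $t_k(h^*)\ge-1/2$ whenever $q_k>0$. In particular, $0$ is admissible.

**Lemma 2.** *Assume (B1) and (B2). If $h^*$ is admissible, then for all $h$ with $\theta_0+h\in\Theta$,*
$$\mathcal E(h)-\mathcal E(h^*)\ge-C\{|h-h^*|V_N+D_N(h)+D_N(h^*)\}.$$
*If $\rho$ is bounded, then $|\mathcal E(h)|\le C\{|h|V_N+D_N(h)\}$ for all such $h$.*

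*Proof.* By (A.2), the left side of (A.4) equals
$$\sum_kp_k\{R(\delta_k,t_k)-2t_k\delta_k+2t_k^2\}+G(-1)\sum_{k:\,p_k=0}e_k(h)^2.$$
Here
$$2\sum_kp_kt_k\delta_k=h^\top\bar u+2\sum_ks_ke_k\delta_k,\qquad2\sum_kp_kt_k^2=\tfrac12h^\top Ih+O(|h|\|e\|_2+\|e\|_2^2).$$
Thus $\mathcal E(h)=\sum_kp_kR(\delta_k,t_k(h))+O(D_N(h))$.

Since $|t_k|\le\max(|h||u_k|,2|e_k|/s_k)$, we have $\sum_kp_k|t_k|\psi(t_k)\le4D_N(h)$. Since $\psi(\delta)\le|\delta|$,
$$\sum_kp_k|t_k(h)-t_k(h^*)|\psi(\delta_k)\le|h-h^*|V_N+D_N(h)+D_N(h^*).$$
Now apply Lemma 1 term by term. ∎

**Lemma 3.** *Assume (B1), (H$_\beta$) and (T$_\beta$), with $1<\beta\le2$. Then:*

*(a) $\sum_kp_k|u_k|^{1+\beta}<\infty$, and (4.3) holds.*

*(b) For every $b\in(0,1/\beta)$, $\chi_N^2=O(N^{-b}\log^2N)$ a.s.*

*Proof.* (a) Fix a coordinate $i$ and a large $y$. Let $h_\pm$ be $\pm4/y$ times the $i$th unit vector. If $|u_{k,i}|>y$, then $h^\top u_k/2<-2$ for $h=h_+$ or $h=h_-$. For this $h$, the inequality $s_k(\theta_0+h)\ge0$ forces $e_k(h)\ge s_k$. Hence
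$$\sum_{|u_{k,i}|>y}p_k\le\sum_{|u_{k,i}|>y}\{e_k(h_+)^2+e_k(h_-)^2\}=o(y^{-2\beta}).$$
For $\beta=2$, the last step also uses $\sum_{|u_{k,i}|>y}|s_k''|^2\to0$.

So $P[|u_{\xi_1}|>y]=o(y^{-2\beta})$. This gives the moment bound, since $1+\beta<2\beta$. By integration, it also gives $\sum_{|u_k|>y}p_k|u_k|=o(y^{1-2\beta})$. Fix $\eta>0$ and take $y=\eta x^{1/2-\gamma}$, which tends to infinity as $x\downarrow0$. By (4.1),
$$\sum_k|u_k|\min(p_k,x)\le y\mu(x)+o(y^{1-2\beta})\le\{C\eta+o(1)\}x^{1/2}.$$
As $\eta$ is arbitrary, (4.3) follows.

(b) We have $P[1/p_{\xi_1}\ge y]=\nu(1/y)=O(y^{-\gamma})$ and $1/(2-b)<\gamma<1$. The Marcinkiewicz–Zygmund strong law therefore gives
$$\sum_{i\le N}1/p_{\xi_i}=o(N^{2-b})\quad\text{a.s.} \tag{A.5}$$
In particular, for large $N$, $q_k=0$ whenever $p_k\le N^{b-2}$. There are at most $N^2$ other cells. By Bernstein's inequality and the Borel–Cantelli lemma, a.s. for large $N$ all of them satisfy
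$$N|q_k-p_k|\le C\max\{1,(Np_k)^{1/2}\}\log N.$$

There are at most $N\mu(1/N)$ cells with $p_k>1/N$, so these contribute at most $C\mu(1/N)\log^2N$ to $\chi_N^2$. For the remaining cells, $q_k\le CN^{-1}\log N$ and $p_k\delta_k^2\le p_k+q_k^2/p_k$. By (A.5), they contribute at most $\nu(1/N)+o(N^{-b}\log N)$. The claim follows from (4.1), because $\gamma\ge1/\beta>b$. ∎

**Lemma 4.** *If $\sum_kp_k|u_k|^2<\infty$ and (4.3) holds, then $V_N=o(N^{-1/2})$ a.s.*

*Proof.* Let $\xi_N$ arrive at the $N$th point $\tau_N$ of an independent Poisson process of rate one. The cell counts $Y_k(t)$ are then independent Poisson processes of rates $p_k$. For $T\in\{1,2,4,\ldots\}$, put
$$\zeta_k(T)=\sup_{T\le t\le2T}\big\{Y_k(t)^{1/2}-(tp_k)^{1/2}\big\}^2.$$
If $T\le\tau_N<2T$, then
$$NV_N\le C\sum_k|u_k|\zeta_k(T)+C(\tau_N^{1/2}-N^{1/2})^2\sum_kp_k|u_k|.$$
The last term is $O(\log\log N)$ a.s., and $\tau_N\sim N$. So it suffices to show that $\sum_k|u_k|\zeta_k(T)=o(T^{1/2})$ a.s.

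First consider the cells with $|u_k|^2>T$. The probability that one of them is occupied at time $2T$ is at most $2TP[|u_{\xi_1}|^2>T]$, which is summable over dyadic $T$. Hence their contribution is eventually
$$2T\sum_{|u_k|^2>T}p_k|u_k|\le2T^{1/2}\sum_{|u_k|^2>T}p_k|u_k|^2=o(T^{1/2}).$$

For the other cells we use
$$E[\zeta_k(T)^i]\le C\min(1,Tp_k),\qquad i=1,\ldots,4.$$
If $Tp_k\le1$, this follows from $\zeta_k\le Y_k(2T)+2Tp_k$. If $Tp_k>1$, it follows from Doob's inequality and $\zeta_k\le\sup_{t\le2T}\{Y_k(t)-tp_k\}^2/(Tp_k)$.

Let $\eta_k=T^{-1/2}|u_k|\zeta_k(T)1_{\{|u_k|^2\le T\}}$ and $M_i(T)=\sum_kE[\eta_k^i]$. By (4.3), $M_1(T)\to0$. Furthermore,
$$\sum_T\{M_3(T)+M_4(T)\}\le C\sum_kp_k|u_k|^3\sum_{T\ge|u_k|^2}T^{-1/2}\le C\sum_kp_k|u_k|^2<\infty.$$
The $\eta_k$ are independent and nonnegative, and $M_2^2\le M_1M_3$ by the Cauchy–Schwarz inequality. Hence
$$E\Big[\Big(\sum_k\eta_k-M_1\Big)^4\Big]\le16M_4+3M_1M_3,$$
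which is summable over $T$. Thus $\sum_k\eta_k\to0$ a.s. ∎

We can now prove the theorem.

*Step 1: sufficient conditions for (4.3).* Each term $x^{-1/2}|u_k|\min(p_k,x)$ tends to zero and is at most $s_k|u_k|$. So (1.1) implies (4.3) by dominated convergence. Under (T$_1$),
$$\sum_k\frac{\min(p_k,x)^2}{p_k}=2x^2\int_x^\infty\nu(y)y^{-3}\,dy\le Cx.$$
By the Cauchy–Schwarz inequality, the left side of (4.3) is then at most
$$x\sum_{k\le J}|u_k|+Cx^{1/2}\Big(\sum_{k>J}p_k|u_k|^2\Big)^{1/2}$$
for every $J$. This proves (4.3). By Lemmas 3 and 4, $V_N=o(N^{-1/2})$ a.s. in both parts of the theorem.

*Step 2: the remainder $D_N$.* In case (i), Lemma 3(a) and the Cauchy–Schwarz inequality give $D_N(h)\le C|h|^\beta\chi_N+C|h|^{1+\beta}$ for small $h$. Since $2-\beta<1/\beta$, Lemma 3(b) gives $\chi_N=O(N^{-\eta-(2-\beta)/2})$ a.s., for some $\eta>0$. Therefore, a.s. and uniformly in small $h$,
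$$D_N(h)=O\big(N^{-\eta}(|h|^2+N^{-1})+|h|^{1+\beta}\big). \tag{A.6}$$

In case (ii), put $z=s_k(\theta_0+h)-s_k$. Then $p_k(\theta_0+h)-p_k=z\{s_k(\theta_0+h)+s_k\}$, and the factor in braces is at least $\max(|z|,s_k)$. So (H$_1$) yields $z^2\le2|z||h||s_k'|+c_k|h|^2$, whence $z^2\le(4|s_k'|^2+2c_k)|h|^2$. From
$$2s_ke_k(h)=p_k(\theta_0+h)-p_k-2s_kh^\top s_k'-z^2$$
we get $s_k|e_k(h)|\le\bar c_k|h|^2$, where $\bar c_k=2(c_k+|s_k'|^2)$ is summable. By the strong law, $\sum_k\bar c_kq_k/p_k\to\sum_k\bar c_k$ and $q_k\to p_k$ a.s. Scheffé's lemma then gives $\sum_k\bar c_k|\delta_k|\to0$. The other terms of $D_N(h)$ are $o(|h|^2)$, by (B1) and dominated convergence.

Thus in both cases, outside a single null set,
$$|h|V_N+D_N(h)=o(|h|^2+N^{-1})\quad\text{as }N\to\infty,\ h\to0. \tag{A.7}$$

*Step 3: consistency and rate.* Fix a path in $\{\Delta_n\to\infty\}$ outside the exceptional null sets. Put $N=\Delta_{n-1}$ and $h_n=\tilde\theta_n^\rho-\theta_0$.

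We have $\rho(q,\theta_0)\le C\chi_N^2\to0$ in case (i), and $\rho(q,\theta_0)\le C\|q-p\|_1\to0$ in case (ii). By (3.1) and (A.1), $\|s(\tilde\theta_n^\rho)-s\|_2\to0$. So $h_n\to0$ by (B1)(a). Next, (3.1), (A.7) and Lemma 2 with $h^*=0$ give
$$c|h_n|^2\le|h_n||\bar u|+o(|h_n|^2+N^{-1}).$$
Hence $|h_n|=O(|\bar u|+N^{-1/2})$.

*Step 4: the expansion.* Let $h_n^*=I^{-1}\bar u$, which tends to zero. Comparing $h_n$ with $h_n^*$ in (3.1) and (A.4) gives
$$\tfrac12(h_n-h_n^*)^\top I(h_n-h_n^*)\le\mathcal E(h_n^*)-\mathcal E(h_n)+o(N^{-1}). \tag{A.8}$$
In case (ii), the right side is $o(|\bar u|^2+N^{-1})$, by the second part of Lemma 2 and (A.7). This proves (ii).

In case (i), the law of the iterated logarithm gives $|h_n|+|h_n^*|=O(N^{-1/2}\log N)$. By (A.6), $D_N(h_n)+D_N(h_n^*)=o(N^{-1})$.

We check that $h_n^*$ is eventually admissible. By Lemma 3(a), $\max_{i\le N}|u_{\xi_i}|=o(N^{1/(1+\beta)})$ a.s. So eventually $|h_n^*||u_k|\le1/2$ in every occupied cell. If such a cell had $t_k(h_n^*)<-1/2$, then $|e_k(h_n^*)|>s_k/4$, and
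$$N^{-1}\le q_k\le p_k+p_k|\delta_k|\le16e_k(h_n^*)^2+4s_k|e_k(h_n^*)\delta_k|\le16D_N(h_n^*).$$
This is impossible for large $n$.

Lemma 2 and (A.8) now give
$$c|h_n-h_n^*|^2\le o(N^{-1/2})|h_n-h_n^*|+o(N^{-1}).$$
Thus $h_n-h_n^*=o(N^{-1/2})$, which is (4.2). ∎

### Proof of Corollary 1

The first claim holds because the leading term of (4.2) does not depend on $\rho$. The second follows from the law of the iterated logarithm for $\sum_{i\le N}u_{\xi_i}$.

For the third we use the central limit theorem for random sums (see Dion (1974)). Let $\eta_i$ be i.i.d., centred, with variance $\sigma^2<\infty$. Let $N_n$ be nonnegative integer valued, with $N_n/a_n\to W$ in probability, where $a_n\to\infty$ and $P[W>0]>0$. Then $N_n^{-1/2}\sum_{i\le N_n}\eta_i\xrightarrow{d}N(0,\sigma^2)$ under $P[\,\cdot\mid W>0]$.

Take $N_n=\Delta_{n-1}1_{\mathcal S}$ and apply the Cramér–Wold device. This gives $U_n\xrightarrow{d}N(0,I)$ under $Q$. Since $\Delta_n$ is nondecreasing, it tends to infinity $Q$-a.s., and Theorem 1 yields (4.4). ∎

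### Proof of Theorem 2

*Construction.* Since (T$_\beta$) fails, there are $x_j\downarrow0$ and finite sets $B_j\subseteq\{k:0<p_k\le x_j\}$ whose masses $m_j=\sum_{k\in B_j}p_k$ satisfy $\kappa_j:=m_j/x_j^\gamma\to\infty$. Note that $m_j\to0$ and $x_j/m_j\to0$. Define $v_j>0$ by $m_jv_j^{2\beta}=\kappa_j^{-1/2}$. Then
$$b_j:=m_j(1+v_j)^{2\beta}\to0,\qquad x_jv_j^2\to0,\qquad\ell_j:=\frac{m_jv_j}{x_j^{1/2}}=\kappa_j^{1-3/(4\beta)}\to\infty.$$

Fix an atom $k_*$ of $p$. Choosing a subsequence recursively, we may assume that the $B_j$ are disjoint, avoid $k_*$, and satisfy
$$\sum_{i>j}b_i\le\frac{x_j}{j},\qquad x_j^{1/2}\sum_{i<j}v_i|B_i|\le\frac1j. \tag{A.9}$$
With $\pi(y)=(1+y+y^2)^\beta$, set
$$p_k(\theta)=p_k\,\pi(\theta v_j)\ \ (k\in B_j),\qquad p_{k_*}(\theta)=p_{k_*}-\sum_jm_j\{\pi(\theta v_j)-1\},$$
and $p_k(\theta)=p_k$ in all other cells. Take $\Theta=[-\theta_1,\theta_1]$, with $\theta_1\le1$ so small that $\theta_1v_1\le1/4$ and $p_{k_*}(\theta)\ge p_{k_*}/2$ on $\Theta$.

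*(i)* For $k\in B_j$, the quantities $|p_k'(\theta)|$, $|p_k''(\theta)|$ and $p_k'(\theta)^2/p_k(\theta)$ are at most $Cp_k(1+v_j)^{2\beta}$. These bounds are summable by (A.9), so $p_{k_*}(\cdot)$ is also twice continuously differentiable. Dominated convergence and Taylor's formula give differentiability in quadratic mean and (H$_1$). For $k\in B_1$, $p_k(\cdot)$ has a positive derivative on $\Theta$. This gives $I>0$ and (B1)(a).

For $1<\beta<2$, we have $|\pi(y)^{1/2}-1-\beta y/2|\le C\min(y^2,|y|^\beta)$. Hence
$$\|e(\theta)\|_2^2\le C\theta^4+C|\theta|^{2\beta}\sum_jm_jv_j^{2\beta}\min(1,|\theta|v_j)^{4-2\beta}=o(|\theta|^{2\beta}).$$
For $\beta=2$, the coordinates of $s(\theta)$ other than $k_*$ form a quadratic polynomial with coefficients in $l_2$. The remaining coordinate is the square root of a positive polynomial. So $s(\cdot)$ is analytic and (H$_2$) holds.

*(ii)* The first two derivatives of $\log\pi$ are bounded. So $\log\{p_k(\theta)/p_k\}$ and its first two derivatives are bounded by $C(1+v_j^2)$ on $B_j$, and by $C$ elsewhere. This envelope is $p$-integrable, and the uniform strong law applies on $\Theta$. By identifiability, the maximizer of the likelihood is strongly consistent. The mean value theorem, applied to the score equation, shows that it equals $\{I^{-1}+o(1)\}\bar u$ a.s. Now (4.4) follows as in the proof of Corollary 1.

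*(iii)* Since $\rho$ is bounded, $A(\delta)/(1+\delta)=G'(\delta)-G(\delta)/(1+\delta)\to0$ as $\delta\to\infty$. Also $G(-1)>0$. So there is $\lambda>0$ such that
$$A(z-1)\le G(-1)(z/4-1)\quad\text{for }z=0\text{ and for }z\ge1/(2\lambda). \tag{A.10}$$

Fix $\epsilon>0$. By (B3), there is $w>1$ such that $Q[w^{-1}\le\Delta_{n-1}/a_n\le w]\ge1-\epsilon$ for large $n$. Let $n_j$ be the largest $n$ with $a_n\le\lambda/(wx_j)$, and put $\lambda_0=\lambda/(w^2\sup_na_{n+1}/a_n)$. Then $n_j\to\infty$ and, for large $j$,
$$Q[\Delta_{n_j-1}\in\mathcal N_j]\ge1-\epsilon,\qquad\mathcal N_j=\{N:\lambda_0\le Nx_j\le\lambda\}. \tag{A.11}$$

Fix $K\ge1$. The estimates below hold as $j\to\infty$, uniformly in $N\in\mathcal N_j$ and $|\theta|\le2Kx_j^{1/2}$. By Doob's inequality, any sequence $\{f_k\}$ satisfies
$$E\Big[\max_{N\in\mathcal N_j}\Big|\sum_kf_k(q_k-p_k)\Big|^2\Big]\le Cx_j\sum_kp_kf_k^2. \tag{A.12}$$
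Write $\rho(q,\theta)=\rho_1(\theta)+\rho_2(\theta)$, where $\rho_1$ collects the cells of $B_j$. We show that $\rho_1$ increases steeply, while $\rho_2$ varies little.

By (A.12), $q(B_j)=m_j\{1+o_P(1)\}$. Also $\theta v_j\to0$. So for large $j$ and $k\in B_j$, the ratio $z_k=q_k/p_k(\theta)$ is either $0$ or at least $1/(2\lambda)$. By (A.10), with probability tending to one,
$$\begin{aligned}\rho_1'(\theta)&=-v_j(\log\pi)'(\theta v_j)\sum_{k\in B_j}p_k(\theta)A(z_k-1)\\&\ge v_j(\log\pi)'(\theta v_j)\,G(-1)\{m_j\pi(\theta v_j)-q(B_j)/4\}\ \ge\ \tfrac12G(-1)\,\ell_jx_j^{1/2}.\end{aligned} \tag{A.13}$$

We claim that $\rho_2(\theta)-\rho_2(0)=O_P(x_j)$. By (A.9), with probability tending to one all blocks $B_i$ with $i>j$ are empty. Their terms then add up to at most $G(-1)\sum_{i>j}b_i=o(x_j)$.

For the remaining cells, (A.2) and Lemma 1(b) show that the $k$th term changes by
$$-2p_kt_k\delta_k+O(p_kt_k^2+|t_k|p_k\delta_k^2).$$
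For $k=k_*$ this is $O_P(x_j)$, because $t_k=O(|\theta|)$ and $\delta_k=O_P(x_j^{1/2})$. For $k\in B_i$ with $i<j$, we have $|\theta|v_i\le2K/j$ and $t_k=\beta\theta v_i/2+O(\theta^2v_i^2)$. The total change over these blocks is therefore at most a constant times
$$|\theta|\Big|\sum_{i<j}v_i\{q(B_i)-m_i\}\Big|+\theta^2\sum_{i<j}v_i^2\{q(B_i)+m_i\}+|\theta|\sum_{i<j}v_i\sum_{k\in B_i}p_k\delta_k^2.$$
Since $\sum_im_iv_i^2<\infty$, the first term is $O_P(x_j)$ by (A.12), and so is the second by the strong law. Applying (A.12) to single cells gives $E[\max_Np_k\delta_k^2]\le Cx_j$, so the third term is $o_P(x_j)$ by (A.9). No other cell depends on $\theta$, and the claim is proved.

Combine the claim with (A.13). With probability tending to one, for all $N\in\mathcal N_j$ and all $|\theta|\le Kx_j^{1/2}$,
$$\rho(q,\theta)-\rho(q,-2Kx_j^{1/2})\ge x_j\big\{\tfrac12G(-1)K\ell_j-O_P(1)\big\}>N^{-1}.$$
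The same holds under $Q$, since $Q\le P/P[\mathcal S]$. By (3.1) and (A.11),
$$\liminf_{j\to\infty}Q\big[\Delta_{n_j-1}^{1/2}|\tilde\theta_{n_j}^\rho|>K\lambda_0^{1/2}\big]\ge1-\epsilon.$$
The constant $\lambda_0$ does not depend on $K$. Taking $K\ge M\lambda_0^{-1/2}$ and then letting $\epsilon\downarrow0$ completes the proof. ∎
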